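# Logarithmic pseudo-regret for bandits with a changing best arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the pseudo-regret against the best fixed arm for $K$-armed bandit problems with $S$ phases, in each of which some arm is best by a gap $\Delta$. For $K\ge4$, and up to factors polylogarithmic in $K/\Delta$ and independent of $n$ and $S$, the optimal pseudo-regret after $n$ steps is $\min\{\frac K\Delta(\log n+\sqrt S),\sqrt{Kn}\}$ against oblivious adversaries and $\min\{\frac K\Delta(\log n+S),\sqrt{Kn}\}$ against adaptive adversaries. One algorithm attains both rates without knowing $n$, $S$, or $\Delta$. It also has the optimal pseudo-regret $O(\sum_i(\log n)/\Delta_i)$ for stochastic bandits and $O(\sqrt{Kn})$ for adversarial bandits. Earlier bounds that interpolate between these two models are of order $\sqrt n$ already when the best arm changes once.

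## 1 Introduction

In the multi-armed bandit problem a player selects arms $I_1,\dots,I_n\in\{1,\dots,K\}$ one after the other. At time $t$ it collects the reward $x_{I_t}(t)\in[0,1]$ and sees no other reward. We measure its performance by the pseudo-regret
$$\overline R(n)=\max_{1\le i\le K}\mathbb E\Big[\sum_{t=1}^n x_i(t)-\sum_{t=1}^n x_{I_t}(t)\Big].$$
The optimal pseudo-regret is of order $\log n$ if the rewards are i.i.d. (*stochastic* bandits; Lai and Robbins, 1985). It is of order $\sqrt n$ if they are arbitrary (*adversarial* bandits; Auer et al., 2002; Audibert and Bubeck, 2009).

In the simplest problem between these two models, one arm is clearly best for a while and then another arm takes over. We ask how costly such changes are, and how many of them it takes to turn a stochastic problem into an adversarial one.

### 1.1 Previous results

Bubeck and Slivkins (2012) gave the first algorithm that is nearly optimal in both models, and they asked for a continuous trade-off between the two. Auer and Chiang (2016) obtained $O(\log n)$ stochastic together with $\tilde O(\sqrt n)$ adversarial pseudo-regret. They also showed that the second guarantee cannot be strengthened to expected regret against adaptive adversaries. Both of their results turn on a change of the best arm. A player that explores little notices the change late, but it may earn *negative* regret when it does notice, unless an adaptive adversary prevents this.

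The Tsallis-INF algorithm of Zimmert and Seldin (2021) is optimal up to constants in both models. If one fixed arm is best with gaps $\Delta_i$, up to a total corruption $C$, then it achieves
$$\overline R(n)=O\big(H\log n+\sqrt{CH\log n}\big),\qquad H=\sum_{i:\Delta_i>0}1/\Delta_i .$$
Masoudian and Seldin (2021) refined the logarithms. But one change of the best arm at time $n/2$ makes $C$ linear in $n$, and then these bounds are no better than $\sqrt n$.

Tracking the best arm does not close this gap. Already with two changes, the regret against the *currently* best arm is $\Omega(\sqrt n)$ (Garivier and Moulines, 2011).

### 1.2 Summary of new results

We show that logarithmic pseudo-regret survives changes of the best arm, and we determine how it degrades with the number of phases $S$. For fixed $K\ge4$ and a fixed small gap, the optimal pseudo-regret is
$$\Theta\big(\min\{\log n+\sqrt S,\ \sqrt n\}\big)\quad\text{against oblivious adversaries,}$$
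$$\Theta\big(\min\{\log n+S,\ \sqrt n\}\big)\quad\text{against adaptive adversaries.}$$
The phases may have any lengths, and the means may move arbitrarily within a phase.

Thus the stochastic rate tolerates order $(\log n)^2$ changes by an oblivious adversary, order $\log n$ changes by an adaptive adversary, and no more. At $S=\sqrt n$ the two adversaries force pseudo-regret $n^{1/4}$ and $n^{1/2}$, respectively. So the ability to deny the player negative regret is worth a polynomial factor.

The oblivious rate follows from a bound that holds for every oblivious problem. Cut time into intervals in any way, and measure the difficulty of each interval by its sum of inverse gaps. Apart from one logarithmic term, and with a correction where the gaps are violated, the pseudo-regret is essentially at most the *Euclidean norm* of these difficulties.

Our algorithm does not try to detect changes. It runs Tsallis-INF, whose regret is bounded by a sum of observable costs. At a rate proportional to these costs it starts fresh learners, each of which may lose only a fixed stake. The negative regret they earn in a phase grows at first *quadratically* in the cost incurred during that phase. Hence only a small cost per phase remains uncompensated.

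## 2 Definitions and statement of results

Let $n\ge K\ge2$. At each time $t$ the adversary selects a distribution on $[0,1]^K$, with mean vector $\mu(t)$. The reward vector $x(t)$ is drawn from it, independently of the player's random choices at time $t$. An *oblivious* adversary fixes all distributions in advance, and the vectors $x(t)$ are independent. This includes deterministic reward sequences. An *adaptive* adversary may use all earlier plays and rewards.

Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants from now on.

### 2.1 Bandit problems with a changing best arm

A problem has *$S$ phases and gap $\Delta$* if there are arms $i_1^*,\dots,i_n^*$, with $i^*_t\neq i^*_{t+1}$ for at most $S-1$ times $t$, such that
$$\mu_{i_t^*}(t)-\mu_i(t)\ge\Delta\qquad\text{for all $t$ and all } i\ne i^*_t .$$
For an adaptive adversary this has to hold in every run.

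### 2.2 The difficulty of an oblivious problem

A *description* of an oblivious problem consists of a partition of $\{1,\dots,n\}$ into intervals $J_1,\dots,J_S$, an arm $a_s$ for each interval, and numbers $\Delta_{s,i}\in(0,1]$ for $i\neq a_s$. We set $\Delta_{s,a_s}=1$. The description need not be accurate. Its *violation* at time $t\in J_s$ is
$$v_t=\max_{i\ne a_s}\big(\Delta_{s,i}-\mu_{a_s}(t)+\mu_i(t)\big)_+ .$$
We define
$$H_s=\sum_i\frac1{\Delta_{s,i}},\qquad H=\sum_i\frac1{\min_s\Delta_{s,i}},\qquad \Gamma^2=\sum_{s=1}^S H_s\Big(H_s+\sum_{t\in J_s}v_t\Big).$$
Note that $K\le H_s\le H$. A problem with $S$ phases and gap $\Delta$ has a description with $H\le K/\Delta$ and $\Gamma\le\sqrt S\,K/\Delta$.

### 2.3 Results

We begin with the lower bounds. They hold even for players that know $n$, $S$, and $\Delta$.

**Theorem 1.** *Let $K\ge4$, $\Delta\le1/128$, $S\geq 1$, and $\bar n:=n\Delta^2/K\ge3$. For every player there is an oblivious problem with $S$ phases and gap $\Delta$ such that*
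$$\overline R(n)=\Omega\Big(\frac K\Delta\log\bar n+\min\Big\{\frac{K\sqrt S}{\Delta},\sqrt{Kn}\Big\}\Big),$$
*and there is an adaptive problem with $S$ phases and gap $\Delta$ such that*
$$\overline R(n)=\Omega\Big(\frac K\Delta\log\bar n+\min\Big\{\frac{KS}{\Delta},\sqrt{Kn}\Big\}\Big).$$
*In both problems the rewards are Bernoulli and the mean vector changes at most $S-1$ times.*

The upper bounds are achieved by the algorithm INCH (INcumbent and CHallengers) of Section 3. Its only input is $K$.

**Theorem 2.** *INCH satisfies all of the following.*

*(a) For every problem, oblivious or adaptive, $\overline R(n)\le26\sqrt{Kn}$.*

*(b) For every stochastic problem with a unique best arm and gaps $\Delta_i$,*
$$\overline R(n)\le156\,(1+\log n)\sum_{i:\Delta_i>0}1/\Delta_i .$$

*(c) For every oblivious problem and every description of it,*
$$\overline R(n)=O\big(H\log n+\Gamma\log^3H\big).$$

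*(d) For every adaptive problem with $S$ phases and gap $\Delta$, and with $H=K/\Delta$,*
$$\overline R(n)=O\big(H\log^2H\,(\log n+S\log H)\big).$$

Since $\log n\le\log\bar n+2\log(K/\Delta)$, the two theorems match within a factor $O(\log^3(K/\Delta))$, for both adversaries and for all $S$.

The best arm of a phase has to be unique. It is not enough that the suboptimal arms have large gaps.

**Proposition 3.** *Let $K=3$. Every player has pseudo-regret $\Omega(n^{1/5})$ on some oblivious problem whose mean vector changes at most twice, and in which at all times every arm is either optimal or worse by at least $1/4$.*

**Remark.** We leave open the remaining factor $\log^3(K/\Delta)$ and the optimal rates for $K\in\{2,3\}$. All our bounds concern the pseudo-regret. By the lower bound of Auer and Chiang (2016), no algorithm with property (b) satisfies (a) for the expected regret.

### 2.4 Comparison with related work

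The intermediate models of Seldin and Slivkins (2014), Wei and Luo (2018), Lykouris et al. (2018), and Zimmert and Seldin (2021) are each built around a single arm that dominates the others. Path-length bounds (Wei and Luo, 2018; Bubeck et al., 2019) do allow the best arm to change, and for noise-free piecewise constant rewards they scale with $\sqrt S$. With noisy rewards, however, the path length is linear in $n$.

For the stronger benchmark of the currently best arm, regret $\tilde O(\sqrt{KSn})$ is achievable without knowing $S$ (Auer et al., 2019; Suk and Kpotufe, 2022; Abbasi-Yadkori et al., 2023). Zhang (2026) studies the corresponding question for adversarial switching regret.

Closest in spirit is the work of Qian and Wei (2026). For noise-free rewards and known $S$, they obtain regret $\tilde O(\sqrt{Kn})$ against the best fixed arm together with $\tilde O(\sqrt{KSn})$ against the currently best arm. They pay for exploration with negative regret, and, extending Marinov and Zimmert (2021), they show that adaptive adversaries rule this combination out. These rates are all at least $\sqrt n$. We know of no earlier bound that is logarithmic in $n$ for noisy bandits with arbitrary changes of the best arm.

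We use several known ideas. Compensation by negative regret, tests with constant error probability, and an adversary that withdraws a change once it is noticed come from Auer and Chiang (2016). The base learner and the self-bounding inequality (1) below come from Zimmert and Seldin (2021). Random restarts on several scales appear in Auer et al. (2019) and Wei and Luo (2021). Following a speculative strategy at a bounded loss relative to a safe one goes back to Even-Dar et al. (2008) and Sani et al. (2014). Our additions are the coupling of restarts to the observable cost, the resulting compensation inequality (Lemma 9), and the lower bound construction.

### 2.5 Proof sketch of the lower bound (Theorem 1)

Half of the arms are *contenders*. They form the usual hard instance with a tiny gap. The other half are *decoys*. In each phase one random decoy is the best arm by a margin $\Delta$, and the other decoys are clearly bad. With fewer than order $K/\Delta^2$ plays, searching for the good decoy loses more than it gains, whatever the search strategy.

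The oblivious adversary ends each phase after order $K/\Delta^2$ *time steps*. The player then faces the contenders for $T\approx SK/\Delta^2$ steps and loses $\sqrt{KT}\approx K\sqrt S/\Delta$.

The adaptive adversary ends each phase after order $K/\Delta^2$ *plays of decoys*. The player must either pay $K/\Delta$ for each of the $S$ phases, or face the contenders for all $n$ steps. The full proof is in Appendix B.

## 3 The INCH algorithm

For a probability vector $p$ let $z(p)=\sum_i\sqrt{p_i}-1\in[0,\sqrt K]$. We use the following version of Tsallis-INF. In its $r$-th step it draws an arm $A$ from
$$p_r=\arg\min_p\big\{\langle p,\hat L_{r-1}\rangle-4\sqrt r\,z(p)\big\},$$
where the minimum is over probability vectors and $\hat L_0=0$. It is told a loss $\ell_{r,A}\in[0,1]$ and sets $\hat L_r=\hat L_{r-1}+\hat\ell_r$, with $\hat\ell_{r,i}=\ell_{r,i}\mathbb I[A=i]/p_{r,i}$.

INCH runs one permanent copy of Tsallis-INF, the *incumbent*. On each level $k=1,2,\dots$ it keeps at most one *challenger*. A challenger has its own copy of Tsallis-INF, a *score* $G$ that starts at $0$, and a *peak* $P\ge0$, which is its largest score so far. Initially there are no challengers. The parameters $\pi_k$, $b_k$, $f_k$ are given in Section 3.2.

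> **Algorithm INCH.** For $t=1,2,\dots$:
>
> 1. Let $p_t$ be the incumbent's distribution, and let $c_t=z(p_t)/\sqrt t$ be its *cost*. Draw a level $k=k_t\geq 0$ with probability $\pi_k$.
> 2. If $k\ge1$, then with probability $\min\{1,c_t/b_k\}$ start a new challenger on level $k$, discarding the previous one.
> 3. Draw $A_t\sim p_t$.
> 4. If $k=0$, or if level $k$ has no challenger, play $I_t=A_t$.
> 5. Otherwise test the challenger of level $k$:
>    - (a) It proposes an arm $B_t$. This is its frozen arm if it has one, and otherwise a draw from its copy of Tsallis-INF.
>    - (b) Toss a fair coin $\zeta_t\in\{0,1\}$. Play $I_t=B_t$ if $\zeta_t=1$, and $I_t=A_t$ if $\zeta_t=0$.
>    - (c) Add $Y_t=(2\zeta_t-1)\,x_{I_t}(t)\,\mathbb I[A_t\ne B_t]$ to its score and update its peak.
>    - (d) If it has no frozen arm, give its copy the loss $\zeta_t(1-x_{B_t}(t))$, and then with probability $f_k$ freeze the arm $B_t$.
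>    - (e) If $G\le P/2-b_k$, discard the challenger.
> 6. Give the incumbent the loss $\mathbb I[k_t=0]\,(1-x_{A_t}(t))$.

The losses in Steps 5.d and 6 are zero whenever the reward they refer to was not observed.

### 3.1 The test for challengers

The score is an unbiased estimate of what a challenger has gained over the incumbent. Step 5.e limits its loss to about the *stake* $b_k$ and secures half of any profit. A challenger on level $k$ is meant for phases whose sum of inverse gaps is at most $2^k$. It has to succeed only with constant probability, and it eventually stops exploring (Step 5.d). For these two reasons its stake need not depend on $n$.

The incumbent learns only at steps of level $0$. Against an oblivious adversary its distributions and costs are therefore unaffected by the challengers.

### 3.2 Choice of constants in the INCH algorithm

We use
$$\pi_k=\frac1{(k+1)(k+2)},\qquad b_k=2^{15}\,k\,2^k,\qquad f_k=2^{-14}\,8^{-k}.$$
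In particular $\pi_0=1/2$. The constants are not optimized.

## 4 Preliminaries for the analysis of INCH

For any arm $a$ and any positive numbers $\Delta_i$, the Cauchy–Schwarz inequality gives
$$z(p)^2\le\Big(\sum_{i\ne a}\sqrt{p_i}\Big)^2\le\Big(\sum_{i\ne a}\frac1{\Delta_i}\Big)\Big(\sum_{i\ne a}p_i\Delta_i\Big).\tag{1}$$

We call a bounded random number of steps $N$ *predictable* if the event $N\ge r$ is determined before the random draws of step $r$. The next two lemmas are proved in Appendix A. The first is a standard bound.

**Lemma 4.** *Suppose that, given the past, each loss vector $\ell_r\in[0,1]^K$ is independent of the arm drawn by Tsallis-INF. Then for every arm $j$ and every predictable $N$,*
$$\mathbb E\sum_{r\le N}\big(\langle p_r,\ell_r\rangle-\ell_{r,j}\big)\le6\,\mathbb E\sum_{r\le N}\frac{z(p_r)}{\sqrt r}.$$

**Lemma 5.** *Let $\omega_{t,i}=p_{t,i}^{3/2}/\sum_jp_{t,j}^{3/2}$. For every problem, every arm $i$, and every integer $t_0\ge K$, the incumbent satisfies*
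$$\mathbb E\sum_{t_0<t\le n}\sqrt{p_{t,i}/t}\;\big(\langle\omega_t,\mu(t)\rangle-\mu_i(t)\big)\le10\log n .$$

The *term* of a challenger consists of the steps of its level from its start up to, but excluding, the next start on that level. If there is no further start, the term runs until time $n$. The term continues even if the challenger is discarded in Step 5.e.

The next lemma says that a challenger often gains a constant fraction of what the incumbent loses against the currently best arm. It holds for any filtration under which the rewards and the draws in Steps 3 and 5 have their stated conditional laws.

**Lemma 6.** *Number the steps of the term of a level-$k$ challenger by $r=1,2,\dots$, and consider the first $N$ of them, where $N$ is predictable. Let the arm $a$ and the numbers $\Delta_i\in(0,1]$ be fixed at its start, and let each $v_r\ge0$ be determined before step $r$. Suppose that*
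$$\sum_{i\ne a}\frac1{\Delta_i}\le2^k,\qquad\sum_{r\le N}v_r\le2^k,\qquad\mu_a(r)-\mu_i(r)\ge\Delta_i-v_r\quad(i\ne a,\ r\le N).$$
*Then with probability at least $0.7$ its final peak satisfies*
$$P\ge\frac38\sum_{r\le N}\sum_{i\ne a}p_{r,i}\Delta_i-\frac{b_k}2 ,$$
*where $p_r$ is the incumbent's distribution at the $r$-th step of the term.*

The proof is in Appendix C. We write $\mathcal C=\mathbb E\sum_{t\le n}c_t$ for the expected total cost, and $\mathcal P$ for the expected sum of the final peaks of all challengers.

**Lemma 7.** *For every problem, the expected sum of the stakes of all challengers is at most $\mathcal C/2$, and*
$$\overline R(n)\le13\,\mathcal C-\mathcal P/2 .$$

*Proof.* Given the past, the expected stake of a challenger started at time $t$ is at most $\sum_{k\ge1}\pi_k(c_t/b_k)b_k=c_t/2$. This is the first claim.

The incumbent's loss vector has conditional mean $(1-\mu(t))/2$. By Lemma 4, for every arm $j$,
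$$\mathbb E\sum_t\big(x_j(t)-x_{A_t}(t)\big)\le12\,\mathcal C.\tag{2}$$
In Step 5, averaging over $\zeta_t$ gives the value $(x_{B_t}(t)-x_{A_t}(t))/2$ both for $Y_t$ and for $x_{I_t}(t)-x_{A_t}(t)$. At all other steps $I_t=A_t$. Hence $\mathbb E\sum_t(x_{I_t}(t)-x_{A_t}(t))$ equals the expected sum of the final scores.

Since $|Y_t|\le1$, Step 5.e ensures that each final score is at least $P/2-b_k-1\ge P/2-2b_k$. So the expected sum of the final scores is at least $\mathcal P/2-\mathcal C$. Subtracting this from (2) proves the lemma. ∎

*Proof of Theorem 2(a) and (b).* Part (a) follows from $\mathcal P\geq0$ and $\mathcal C\le2\sqrt{Kn}$.

For (b) let $h=\sum_{i:\Delta_i>0}1/\Delta_i$ and $d_t=\sum_ip_{t,i}\Delta_i$. By (1), $c_t\le\sqrt{hd_t/t}\le d_t/24+6h/t$. By (2), $\mathbb E\sum_td_t\le12\,\mathcal C$. Thus $\mathcal C\le12h(1+\log n)$, and Lemma 7 gives the claim. ∎

## 5 Analysis of INCH for oblivious adversaries

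We prove Theorem 2(c). First we refine the description. We pass through each $J_s$ and close a subinterval as soon as its total violation reaches $H_s$. Since $v_t\le2\le H_s$, each subinterval has violation at most $2H_s$, and there are at most $1+\sum_{t\in J_s}v_t/H_s$ subintervals. After renumbering we may therefore assume, with the original values of $H$ and $\Gamma$, that
$$\sum_{t\in J_s}v_t\le2H_s\quad\text{for all }s,\qquad\sum_sH_s^2\le\Gamma^2.\tag{3}$$

To $J_s$ we assign the level $k(s)=\lceil\log_2(2H_s)\rceil$, with stake $b(s)=b_{k(s)}$ and probability $\pi(s)=\pi_{k(s)}$. With $\kappa=2+\max_sk(s)=O(\log H)$ we have
$$1/\pi(s)\le\kappa^2,\qquad b(s)\le2^{17}\kappa H_s.\tag{4}$$
Let $T_s=\{t\in J_s:k_t=k(s)\}$. For $t\in J_s$ define
$$d_t=\sum_{i\ne a_s}p_{t,i}\Delta_{s,i},\qquad\gamma_t=\sum_{u\in T_s,\,u\le t}c_u,\qquad g_t=\mathbb I[t\in T_s]\;d_t\min\Big\{1,\frac{\gamma_t}{b(s)}\Big\}.$$
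By (1),
$$d_t\ge t\,c_t^2/H_s.\tag{5}$$

### 5.1 Compensating costs by negative regret

**Lemma 8.** $\displaystyle\overline R(n)\le14\,\mathcal C-\frac1{16}\,\mathbb E\sum_tg_t$.

*Proof.* Implement Step 2 with independent uniform random numbers. Let $\mathcal G$ be generated by these numbers, by all levels $k_t$, and by the pairs $(A_t,x(t))$ at steps with $k_t=0$. All distributions $p_t$ and all terms are $\mathcal G$-measurable. Because the adversary is oblivious, conditioning on $\mathcal G$ does not change the conditional laws of the rewards and of the draws in Steps 3 and 5 at steps with $k_t\ge1$.

Given $\mathcal G$, consider a challenger started at a step of $T_s$. By (3), Lemma 6 applies to the part of its term that lies in $J_s$. Since $P\geq0$ and $0.7\cdot\frac38\ge\frac14$,
$$\mathbb E[P\mid\mathcal G]\ge\frac14\sum_{t\in\text{term}\cap J_s}d_t-\frac{b(s)}2 .$$
All other challengers have $P\geq 0$. We sum over the challengers and bound the stakes by Lemma 7:
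$$\mathcal P\ge\frac14\,\mathbb E\sum_s\sum_{t\in T_s}d_t\,\mathbb I[\text{there is a start at some }u\in T_s,\ u\le t]-\frac{\mathcal C}4 .$$
The uniform numbers of Step 2 are independent of the levels and of the sequence $(p_t)$. Given these, the indicator has mean at least $1-e^{-\gamma_t/b(s)}\ge\frac12\min\{1,\gamma_t/b(s)\}$. Lemma 7 now gives the claim. ∎

**Lemma 9.** *Let $U$ be a random set of steps such that the event $t\in U$ is determined by $t$ and $p_t$. Let $M>0$ and $\rho_s\ge M/\pi(s)$ be constants such that $d_t\ge\rho_sc_t$ for all $t\in U\cap J_s$. Then*
$$M\,\mathbb E\sum_{t\in U}c_t-\mathbb E\sum_{t\in U}g_t\le\sum_s\frac{M^2\,b(s)}{2\pi(s)^2\rho_s}.$$

*Proof.* Let $X_s=\sum_{t\in U\cap T_s}c_t$. Since $k_t$ is independent of $p_t$,
$$\mathbb E\sum_{t\in U\cap J_s}c_t=\mathbb EX_s/\pi(s).$$
Each $\gamma_t$ is at least the partial sum of $X_s$ up to and including $t$. Therefore
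$$\sum_{t\in U\cap J_s}g_t\ge\rho_s\int_0^{X_s}\min\{1,y/b(s)\}\,dy .$$
So $J_s$ contributes at most the expectation of
$$\int_0^{X_s}\Big(\frac M{\pi(s)}-\rho_s\min\Big\{1,\frac y{b(s)}\Big\}\Big)dy .$$
The integrand decreases linearly to zero at $y=Mb(s)/(\pi(s)\rho_s)\le b(s)$ and is non-positive afterwards. The area under its positive part is the claimed bound. ∎

By Lemma 8 it remains to bound
$$16\,\overline R(n)\le\mathbb E\sum_t(224\,c_t-g_t).$$
We split this sum at time $t_0$, where
$$\Lambda=224\,\kappa^2\Gamma,\qquad t_0=\big\lceil(2^{10}\Lambda H^6)^2\big\rceil .$$

### 5.2 The steps up to $t_0$

Let $U_1=\{t\le \min\{t_0,n\}:c_t\ge\Lambda/t\}$. By (5), $d_t\ge(\Lambda/H_s)c_t$ on $U_1\cap J_s$. Since $\Gamma\ge H_s$, we have $\Lambda/H_s\ge224/\pi(s)$. Lemma 9 with $M=224$ and $\rho_s=\Lambda/H_s$, together with (3) and (4), gives
$$\mathbb E\sum_{t\in U_1}(224\,c_t-g_t)=O\Big(\sum_s\frac{\kappa^5H_s^2}\Lambda\Big)=O(\kappa^3\Gamma).\tag{6}$$

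The other steps up to $t_0$ have $c_t\le\min\{\sqrt{K/t},\Lambda/t\}$. We use the first bound up to time $\lceil\Lambda^2/K\rceil$ and the second one afterwards. The total cost of these steps is at most
$$3\Lambda+\Lambda\log(Kt_0/\Lambda^2)=O(\Lambda\log H)=O(\Gamma\log^3H).\tag{7}$$

### 5.3 The steps after $t_0$

Continuing the argument of Section 5.2 up to time $n$ would multiply $\Gamma$ by a factor that grows with $n$. We avoid this with Lemma 5. Call $t\in J_s$ *settled* if
$$p_{t,a_s}\ge1-\frac1{16H^2}\qquad\text{and}\qquad v_t\le\frac1{4H}.$$

**Lemma 10.** $\displaystyle\mathbb E\sum_{t>t_0}c_t\le40H\log n+33H\;\mathbb E\sum_{t>t_0\ \mathrm{unsettled}}c_t$.

*Proof.* Let $\Delta_i=\min_s\Delta_{s,i}\ge1/H$, and define
$$\psi_t=\sum_i\frac{\sqrt{p_{t,i}}}{\Delta_i}\big(\langle\omega_t,\mu(t)\rangle-\mu_i(t)\big).$$
By Lemma 5, $\mathbb E\sum_{t>t_0}\psi_t/\sqrt t\le10H\log n$.

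Let $j$ be an arm with the largest probability $p_{t,j}$. Since $\sum_ip_{t,i}^{3/2}\le\sqrt{p_{t,j}}$, we have $\omega_{t,j}\ge p_{t,j}$, and thus
$$\langle\omega_t,\mu(t)\rangle-\mu_j(t)\ge-\sum_{i\ne j}p_{t,i}.\tag{8}$$
Every $i\ne j$ has $p_{t,i}\le1/2$ and hence $\sqrt{p_{t,i}}\le4(\sqrt{p_{t,i}}-p_{t,i})$. Since $z(p)=\sum_i(\sqrt{p_i}-p_i)$, we obtain at every step
$$\psi_t\ge-2H\sum_{i\ne j}\sqrt{p_{t,i}}\ge-8H\,z(p_t).$$

Now let $t$ be settled, so that $j=a_s$. For $i\ne j$, inequality (8) gives
$$\langle\omega_t,\mu(t)\rangle-\mu_i(t)\ge\Delta_i-\frac1{4H}-\frac1{16H^2}\ge\frac{\Delta_i}2 .$$
The summand of $\psi_t$ for arm $j$ is at least $-H\sum_{i\ne j}p_{t,i}\ge-\frac14\sum_{i\ne j}\sqrt{p_{t,i}}$. Therefore
$$\psi_t\ge\frac14\sum_{i\ne j}\sqrt{p_{t,i}}\ge\frac{z(p_t)}4 .$$

So the expected cost of the settled steps after $t_0$ is at most $40H\log n$ plus $32H$ times the expected cost of the unsettled steps after $t_0$. The lemma follows. ∎

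It remains to compensate the cost of the unsettled steps, now with the weight $M=224\cdot33H$. For $t>t_0$ we have $c_t\le\sqrt{H/t_0}\le1/(2^{10}\Lambda H^5)$.

By (3), at most $8H\sum_sH_s\le8H\Gamma^2$ steps have $v_t>1/(4H)$. The weighted cost of those after $t_0$ is $O(\Gamma^2/\Lambda)=O(\Gamma)$.

Let $U_2$ be the set of the other unsettled steps after $t_0$. On $U_2\cap J_s$ we have $1-p_{t,a_s}>1/(16H^2)$, so that
$$d_t\ge\frac1{16H^3}\ge64\Lambda H^2c_t .$$
Since $64\Lambda H^2\ge M\kappa^2$, Lemma 9 applies with $\rho_s=64\Lambda H^2$:
$$\mathbb E\sum_{t\in U_2}(Mc_t-g_t)=O\Big(\sum_s\frac{\kappa^5H_s}\Lambda\Big)=O(\kappa^3\Gamma).$$
With Lemma 10 and $g_t\ge0$ this yields
$$\mathbb E\sum_{t>t_0}(224\,c_t-g_t)=O(H\log n+\kappa^3\Gamma).$$
Together with (6) and (7) this proves Theorem 2(c). ∎

## 6 The adaptive analysis

An adaptive adversary can end a phase as soon as a challenger starts to gain, so the proof of Lemma 8 no longer applies. But it can do so only $S-1$ times.

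Let $H=K/\Delta$, $k=\lceil\log_2H\rceil$, $b=b_k$, $\pi=\pi_k$, and $M=832/\pi$. Put $d_t=\Delta(1-p_{t,i_t^*})$. By (1),
$$d_t\ge t\,c_t^2/H\ge2Mc_t-M^2H/t.\tag{9}$$
We consider only the challengers of level $k$. Since $c_t\le\sqrt K\le b/30$, their expected number is $\pi\mathcal C/b$.

Call a challenger *short-lived* if it has a successor, and the level-$k$ steps after its own start, up to and including the start of the successor, have total cost at most $b/5$. Each such step starts a successor with probability $c_t/b$. So, given the history at its start, a challenger is short-lived with probability at most $1/5$.

We apply Lemma 6, with $v_r=0$, to the steps of the term before the best arm changes. Their number is predictable, because $\mu(t)$ and the outcomes of Steps 1 and 2 are determined before the draws in Steps 3 and 5. Thus with conditional probability at least $1/2$ a challenger satisfies the conclusion of Lemma 6 and is not short-lived.

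Call such a challenger *good* if, in addition, it has a successor and its term lies within one phase. These two conditions exclude at most $S$ challengers. Hence the expected number of good challengers is at least $\pi\mathcal C/(2b)-S$.

The term of a good challenger has total cost at least $b/5-\sqrt K\ge b/6$. By (9) its peak satisfies
$$P\ge\frac38\Big(\frac{Mb}3-M^2H\sum_{t\in\text{term}}\frac1t\Big)-\frac b2\ge\frac{Mb}{16}-M^2H\sum_{t\in\text{term}}\frac1t .$$
The terms are disjoint, and $\mathbb E\sum_{t:k_t=k}1/t\le\pi(1+\log n)$. Therefore
$$\frac{\mathcal P}2\ge\frac{M\pi}{64}\,\mathcal C-\frac{MbS}{32}-\frac{M^2H\pi}2(1+\log n).$$
Since $M\pi/64=13$, the cost cancels in Lemma 7, and
$$\overline R(n)=O\Big(\frac{bS+H\log n}{\pi}\Big).$$
With $b=O(H\log H)$ and $1/\pi=O(\log^2H)$ this is Theorem 2(d). ∎

## Appendix A. Proofs for Tsallis-INF

Let $\beta_r=2\sqrt r$ and $F_r(L)=\min_p\{\langle p,L\rangle-2\beta_rz(p)\}$. For $r\ge1$ the minimizer has positive coordinates.

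### A.1 Proof of Lemma 4

The Bregman divergence of $-2z$ is $\sum_i(\sqrt{q_i}-\sqrt{p_i})^2/\sqrt{p_i}$. Write $p=p_r$ and $u_i=\hat\ell_{r,i}-\ell_{r,A}\ge-1$, where $A$ is the drawn arm. By the optimality of $p$,
$$\langle p,\hat\ell_r\rangle-F_r(\hat L_r)+F_r(\hat L_{r-1})=\max_q\sum_i\Big[(p_i-q_i)u_i-\beta_r\frac{(\sqrt{q_i}-\sqrt{p_i})^2}{\sqrt{p_i}}\Big].$$
With $\alpha=\sqrt{q_i}-\sqrt{p_i}$, and because $\beta_r\ge2$, the $i$-th summand is
$$-2\sqrt{p_i}\,u_i\alpha-\Big(u_i+\frac{\beta_r}{\sqrt{p_i}}\Big)\alpha^2\le\frac{p_i^{3/2}u_i^2}{\beta_r+\sqrt{p_i}\,u_i}\le\frac{2p_i^{3/2}u_i^2}{\beta_r}.$$
Given the past, $\mathbb Eu_i^2\le p_i(1/p_i-1)^2+1-p_i=(1-p_i)/p_i$. Also $\sum_i\sqrt{p_i}(1-p_i)\le2z(p)$. Hence the maximum has conditional mean at most $2z(p_r)/\sqrt r$.

Inserting $p_r$ into the definition of $F_{r-1}$ gives
$$F_{r-1}(\hat L_{r-1})-F_r(\hat L_{r-1})\le2(\beta_r-\beta_{r-1})z(p_r)\le4z(p_r)/\sqrt r .$$
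We add the two bounds and sum over $r\le N$. The values of $F$ telescope, with $F_0(0)=0$ and $F_N(\hat L_N)\le\hat L_{N,j}$. The lemma follows because $\hat\ell_r$ is conditionally unbiased and $N$ is predictable. ∎

### A.2 Proof of Lemma 5

Let $y_{t,i}=\beta_t/\sqrt{p_{t,i}}$. The optimality conditions give $y_{t,i}=\hat L_{t-1,i}+\nu_t$ for a scalar $\nu_t$. Thus $y_{t+1,i}=y_{t,i}+\hat\ell_{t,i}-\lambda$ for a scalar $\lambda$. Since $\beta_{t+1}\ge\beta_t$ and $y\mapsto y^{-2}$ is convex,
$$1\ge\sum_j\frac{\beta_t^2}{y_{t+1,j}^2}\ge1-\frac2{\beta_t}\sum_jp_{t,j}^{3/2}(\hat\ell_{t,j}-\lambda).$$
Therefore $\lambda\le\langle\omega_t,\hat\ell_t\rangle$, and
$$\frac{y_{t+1,i}}{y_{t,i}}\ge1+u,\qquad u:=\frac{\sqrt{p_{t,i}}}{\beta_t}\big(\hat\ell_{t,i}-\langle\omega_t,\hat\ell_t\rangle\big).$$

Let $Z=\sum_jp_{t,j}^{3/2}\ge K^{-1/2}$. Then $0\le\langle\omega_t,\hat\ell_t\rangle\le\sqrt{p_{t,A_t}}/Z\le\sqrt K$. For $t\ge K$ this gives $u\ge-1/2$, and hence $\log(1+u)\ge u-u^2$. Given the past,
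$$\mathbb Eu=\frac14\sqrt{\frac{p_{t,i}}t}\big(\langle\omega_t,\mu(t)\rangle-\mu_i(t)\big),\qquad\mathbb Eu^2\le\frac1{\beta_t^2}\Big(1+\frac{p_{t,i}\sum_jp_{t,j}^2}{Z^2}\Big)\le\frac1{2t}.$$
In the last step we used $p_{t,i}\sum_jp_{t,j}^2\le(\max_jp_{t,j})^{3/2}Z\le Z^2$.

We may assume $t_0<n$. Summing over $t$, the left side of the lemma is at most
$$4\,\mathbb E\log(y_{n+1,i}/y_{t_0+1,i})+2\log n .$$
Some arm has probability at least $1/K$ and $\hat L_n\geq0$, so $\nu_{n+1}\le\beta_{n+1}\sqrt K\le3n$. Hence $\mathbb Ey_{n+1,i}\le4n$, while $y_{t_0+1,i}\ge2$. By Jensen's inequality the bound is at most $4\log(2n)+2\log n\le10\log n$. ∎

## Appendix B. Proofs of the lower bounds

We use the chain rule for the relative entropy and the inequalities of Pinsker and of Bretagnolle and Huber (Lattimore and Szepesvári, 2020, Chapters 14 and 15). For any event $E$ these inequalities state
$$|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2},\qquad\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}.$$
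For Bernoulli distributions, $\mathrm{kl}(p,q)\le6(p-q)^2$ if $q\in[1/4,3/4]$. Finally, if $0\le X\le w$, then the triangle inequality in $L^2$ gives
$$\Big|\sqrt{\mathbb E_{\mathbb P}X}-\sqrt{\mathbb E_{\mathbb Q}X}\Big|\le\Big(w\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)^2\Big)^{1/2}\le\sqrt{w\,\mathrm{KL}(\mathbb P\|\mathbb Q)}.\tag{10}$$

### B.1 Proof of Theorem 1

It suffices to prove each summand of the bounds separately.

**The logarithmic term.** This part is standard. Let $R$ bound the player's pseudo-regret on all stochastic Bernoulli problems with gap at least $\Delta$, and put $u=R\Delta/K$. Under the means $(\frac12+\Delta,\frac12,\dots,\frac12)$, some arm $i\neq1$ is played at most $R/((K-1)\Delta)$ times in expectation. Raising its mean to $\frac12+2\Delta$ gives a problem at relative entropy at most $32u$.

Apply the Bretagnolle–Huber inequality to the event that arm 1 is played at most $n/2$ times. This gives $2R\ge(n\Delta/4)e^{-32u}$, so $\bar n\le8ue^{32u}\le e^{40u}$. Hence $R\geq K\log\bar n/(40\Delta)$. This also settles the case $S=1$, and we now assume $S\ge2$.

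**The construction.** Let $m=\lfloor K/2\rfloor\ge2$. We declare $m$ arms to be decoys and the other arms to be contenders. Let
$$w=\Big\lfloor\frac{m-1}{12150\,\Delta^2}\Big\rfloor .$$
Then $1\le w\le n$ and $w=\Omega(K/\Delta^2)$.

The problem begins with $S-1$ *hard* phases, as far as the horizon permits.

- In the oblivious problem each hard phase has $w$ steps, and we set $T=\min\{n,(S-1)w\}$.
- In the adaptive problem each hard phase ends with its $w$-th play of a decoy, and we set $T=n$.

Let $\sigma\le T$ be the last step of the hard phases. Put $\varepsilon=\min\{\Delta,\frac17\sqrt{m/T}\}$. Since $T\ge w$, we have $\varepsilon=\Omega(\sqrt{K/T})$.

A *special* arm is drawn uniformly from $m$ fixed contenders. For each hard phase a *good* decoy is drawn uniformly and independently. During a hard phase the means are:

| special arm | other contenders | good decoy | bad decoys |
|---|---|---|---|
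| $\frac12+\varepsilon$ | $\frac12$ | $\frac12+2\Delta$ | $\frac12-13\Delta$ |

After time $\sigma$ the special arm has mean $\frac12+\Delta$ and all other arms have mean $\frac12$. Every outcome of the draws is a problem with $S$ phases and gap $\Delta$. It therefore suffices to bound from below the regret against the special arm, averaged over the draws.

**Lemma 11.** *Condition on the special arm and on everything before a hard phase. Then the numbers of plays of the good decoy and of bad decoys in this phase satisfy $\mathbb EN_{\rm good}\le4\,\mathbb EN_{\rm bad}$.*

*Proof.* Let $N_j$ count the plays of decoy $j$ in the phase, and let $N=\sum_jN_j\le w$. Let $\mathbb P_j$ be the law of the plays and observations in the phase when $j$ is good, and let $\mathbb P_0$ be their law if all decoys were bad. Put $u_j=\mathbb E_0N_j$ and $u=\sum_ju_j$.

We have $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le1350\Delta^2u_j$. With $\theta=\frac13\sqrt{m-1}\ge\sqrt{1350\Delta^2w}$, inequality (10) gives
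$$\sqrt{\mathbb E_jN_j}\le(1+\theta)\sqrt{u_j},\qquad\sqrt{u-u_j}\le\sqrt{\mathbb E_j[N-N_j]}+\theta\sqrt{u_j}.$$
The first inequality yields $\sum_j\mathbb E_jN_j\le\frac{16}9(m-1)u$. The second one, with the triangle inequality in $\mathbb R^m$, yields
$$\sum_j\mathbb E_j[N-N_j]\ge(\sqrt{m-1}-\theta)^2u=\tfrac49(m-1)u .$$
Averaging over $j$ proves the lemma. ∎

Let $N_{\rm sp}$ and $N_{\rm dec}$ count the plays of the special arm and of decoys up to time $\sigma$. By Lemma 11, in each hard phase
$$\mathbb E[13N_{\rm bad}-2N_{\rm good}]\ge\mathbb E[N_{\rm bad}+N_{\rm good}].$$
The steps after $\sigma$ contribute non-negative regret. So the averaged regret against the special arm is at least
$$\mathbb E\big[\varepsilon(\sigma-N_{\rm sp})+\Delta N_{\rm dec}\big].\tag{11}$$
Both terms inside this expectation are non-negative.

Next we show that $N_{\rm sp}\le2T/3$ with probability at least $1/4$. Let $\mathbb Q_j$ be the joint law of the good decoys and of the plays and observations up to time $\sigma$, when contender $j$ is special. Let $\mathbb Q_0$ be this law for $\varepsilon=0$. It does not depend on $j$.

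Let $E_j$ be the event that $j$ is played more than $2T/3$ times up to time $\sigma$. These events are disjoint, and $\sum_j\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)\le6\varepsilon^2T$. By the inequalities of Pinsker and Jensen,
$$\frac1m\sum_j\mathbb Q_j(E_j)\le\frac1m+\varepsilon\sqrt{\frac{3T}m}\le\frac34 .$$

In the oblivious problem $\sigma=T$, so (11) is at least
$$\frac{\varepsilon T}{12}=\Omega(\sqrt{KT})=\Omega\Big(\min\Big\{\frac{K\sqrt S}\Delta,\sqrt{Kn}\Big\}\Big).$$
In the adaptive problem either $\sigma=n$ or $N_{\rm dec}=(S-1)w$. So (11) is at least
$$\frac14\min\Big\{\frac{\varepsilon n}3,\ \Delta(S-1)w\Big\}=\Omega\Big(\min\Big\{\sqrt{Kn},\frac{KS}\Delta\Big\}\Big).\qquad∎$$

### B.2 Proof of Proposition 3

Let $R$ bound the player's pseudo-regret on all problems of the stated kind. In problem $0$ the rewards are Bernoulli with means $(\frac12,\frac12,0)$, so arm 3 is played at most $2R$ times in expectation. Let $\tau=\lceil n^{2/5}\rceil$. There are at least $n/(2\tau)$ disjoint windows of length $\tau$. For one of them, the event $E$ that arm 3 is played in the window has $\mathbb P_0(E)\le4R\tau/n$.

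Problem $j\in\{1,2\}$ differs from problem $0$ only in this window. There arm 3 has mean $1$, and arm $j$ has mean $\frac12+\varepsilon$ with $\varepsilon=1/(4\sqrt\tau)$.

We stop the run at the end of the window, or when arm 3 is first chosen in the window, before its reward is seen. The likelihood ratio $L$ of the stopped run satisfies $\mathbb E_0L^2\le(1+4\varepsilon^2)^\tau\le e^{1/4}$. By the Cauchy–Schwarz inequality, $\mathbb P_j(E)\le3\sqrt{R\tau/n}$, and the total variation distance of the stopped runs is at most $\frac12\sqrt{e^{1/4}-1}\le\frac13$.

For some $j$, with $\mathbb P_0$-probability at least $1/2$, arm $j$ is played at most $\tau/2$ times in the window before the stop. This event has $\mathbb P_j$-probability at least $1/6$. Outside the window the regret against arm $j$ is non-negative. Hence
$$R\ge\frac{\varepsilon\tau}2\Big(\frac16-\mathbb P_j(E)\Big)-\frac\tau2\,\mathbb P_j(E)\ge\frac{\sqrt\tau}{48}-3\sqrt{\frac{R\tau^3}n}.$$
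Since $\sqrt\tau\ge n^{1/5}$ and $\tau^3/n\le8n^{1/5}$, this forces $R=\Omega(n^{1/5})$. ∎

## Appendix C. Proof of Lemma 6

Let $h=2^k$ and $b=b_k$. Let $N'$ be the minimum of $N$ and the step at which Step 5.e discards the challenger. Then $N'$ is predictable. Let $q_r$ be the distribution of the challenger's proposal at step $r$.

Define $\delta_{r,a}=0$, and $\delta_{r,i}=\mu_a(r)-\mu_i(r)+v_r\ge\Delta_i\ge1/h$ for $i\ne a$. For $r\le N'$ consider the non-decreasing processes
$$D_r=\frac12\sum_{u\le r}\langle p_u,\delta_u\rangle,\qquad Q_r=\frac12\sum_{u\le r}\langle q_u,\delta_u\rangle .$$

**The score is close to $D_r$ if $Q_r$ is small.** Given the past,
$$\mathbb EY_r=\tfrac12\langle p_r-q_r,\delta_r\rangle+\tfrac12v_r(p_{r,a}-q_{r,a}),\qquad\mathbb EY_r^2\le\mathbb P\{A_r\ne B_r\}\le h\langle p_r+q_r,\delta_r\rangle .$$
Let $X_r$ be the martingale formed by the centered $Y_r$. Its increments are bounded by $2$ in absolute value, and its conditional variances sum to at most $2h(D_r+Q_r)$.

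Let $\theta=1/(8h)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp\{\pm\theta X_r-2\theta^2h(D_r+Q_r)\}$ are supermartingales. By the maximal inequality, with probability at least $1-2e^{-3}\ge0.9$ we have $|X_r|\le(D_r+Q_r)/4+24h$ for all $r\le N'$. On this event the score satisfies
$$|G_r-D_r|\le\tfrac14D_r+\tfrac54Q_r+25h.\tag{12}$$

**$Q_r$ is small.** Toss the freezing coin at every step, and let $\tau$ be its first success, so that $\mathbb E\tau=1/f_k$. Let $N''=\min\{N',\tau\}$, which is predictable, and let $W=\mathbb E\sum_{r\le N''}\langle q_r,\delta_r\rangle$.

The losses of the challenger's copy of Tsallis-INF have conditional mean $(1-\mu(r))/2$. By Lemma 4 and (1),
$$W\le h+12\,\mathbb E\sum_{r\le N''}\sqrt{\frac{h\langle q_r,\delta_r\rangle}r}\le h+\frac W2+72h\,\mathbb E\sum_{r\le\tau}\frac1r .$$
By Jensen's inequality the last expectation is at most $1+\log(1/f_k)\le13k$. Hence $W\le1900kh$.

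The probability that the challenger freezes an arm other than $a$ within $N'$ steps is
$$f_k\,\mathbb E\sum_{r\le N''}(1-q_{r,a})\le f_khW\le\frac{1900k}{2^{14}2^k}\le0.06 .$$
By Markov's inequality, $\sum_{r\le N''}\langle q_r,\delta_r\rangle\le19000kh$ with probability at least $0.9$. Once arm $a$ is frozen, $Q_r$ stays constant. So $Q_{N'}\le9500kh$ with probability at least $0.84$.

**Conclusion.** With probability at least $0.7$, both (12) and the bound on $Q_{N'}$ hold. Then $\frac54Q_r+25h\le b/2$, and for all $r\le N'$,
$$\tfrac34D_r-\tfrac b2\le G_r\le\tfrac54D_r+\tfrac b2 .$$
Since $D_r$ is non-decreasing, the peak after step $r$ satisfies $P_r\le\frac54D_r+\frac b2$. Thus
$$G_r-\tfrac12P_r\ge\tfrac18D_r-\tfrac34b>-b .$$
The challenger is therefore not discarded in Step 5.e during these steps, and $N'=N$. Its final peak is at least
$$G_N\ge\frac34D_N-\frac b2\ge\frac38\sum_{r\le N}\sum_{i\ne a}p_{r,i}\Delta_i-\frac b2 .\qquad∎$$
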